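# Group orthogonal matching pursuit and the widths of the dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the approximation error of Group Orthogonal Matching Pursuit (GOMP), which selects one block of atoms per iteration. Fawzi proved that the residual after $l$ iterations is at most $\|x\|_{(2,1)}/\sqrt{l(1-\mu_{IS})}$, where $\mu_{IS}$ measures the coherence inside a block. We prove a bound that contains both this result and the entropy bound of Li and Siegel, and that is linear in the Kolmogorov width $d_m$ of the blocks. In particular, the residual after $2m$ iterations is at most $5d_m\|x\|_{(2,1)}$, with no assumption on coherence, overlaps or decay of the widths. Together with lower bounds, this shows that $(2+o(1))m$ iterations are necessary and sufficient to match the best $m$-dimensional subspace. For the Bernstein width, the corresponding number is $(1+o(1))\,m\log m/\log\log m$. To our knowledge, the results are new even for Orthogonal Matching Pursuit.

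## 1 Introduction

Geometric dictionaries are built by translating, rotating and scaling a mother function. To detect transformed copies of a pattern in such a dictionary, Fawzi [1] introduced GOMP, which selects whole blocks of atoms. These blocks overlap, so the recovery conditions for block sparse signals [2] do not apply. The main guarantee of [1] is therefore an error bound: if $s=\sum_h M_hx_h$ is a combination of blocks and every block is examined at each iteration, then

$$\|r_l\|\le \frac{\|x\|_{(2,1)}}{\sqrt{l(1-\mu_{IS})}}\qquad\text{[1, Theorem 3]}. \tag{1}$$

Bound (1) ignores the redundancy of the dictionary. Transformed copies of a smooth function all lie close to a subspace of small dimension $m$, and we would like the residual to fall to the level of that distance soon after iteration $m$. This is not obvious, because GOMP does not know the subspace and only follows correlations with one signal.

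In this paper, we prove that the residual does fall to that level, and we determine how many iterations it takes. Our first contribution is an upper bound on the residual after $m+p$ iterations, for all $m$ and $p$. It allows noise, and it covers the pruned search used in the experiments of [1]. Our second contribution is a family of examples that nearly attain the bound.

Section 2 reviews earlier bounds and Section 3 fixes the setting. Section 4 states and discusses the results, and Section 5 concludes. The proofs are in the appendices.

## 2 A short tour of error bounds for greedy approximation

In this section the blocks are single atoms, so GOMP is Orthogonal Matching Pursuit (OMP). Let $\mathcal B$ be the symmetric convex hull of the atoms, and let $s\in\mathcal B$. The Kolmogorov width of $\mathcal B$ is

$$d_m=\min_{\dim V\le m}\ \max_{g\in\mathcal B}\operatorname{dist}(g,V).$$

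### 2.1 Bounds based on volumes

DeVore and Temlyakov [3] proved $\|r_l\|\le l^{-1/2}$, and (1) adapts their argument. Noisy signals were treated in [4]. Siegel and Xu [5] obtained faster rates when the entropy numbers $\varepsilon_l(\mathcal B)$ decay quickly. Li and Siegel [6] then proved $\|r_l\|\le C\varepsilon_l(\mathcal B)$ for every dictionary, and Li and Zhang [7] extended this to $L_p$ up to a logarithm. The proof in [6] goes through the estimate

$$\|r_l\|\le \frac{v_l}{\sqrt l},\qquad v_l=\max_{g_1,\dots,g_l\in\mathcal B}\operatorname{vol}(g_1,\dots,g_l)^{1/l}, \tag{2}$$

where $\operatorname{vol}$ is the square root of the Gram determinant.

### 2.2 Bounds based on widths

The argument of DeVore, Petrova and Wojtaszczyk [8] gives $v_l\le\sqrt2\,d_0^{m/l}d_m^{1-m/l}$. It was applied to signal-dependent selection rules in [9]. Inserted in (2), it bounds $\|r_{2m}\|$ by a multiple of $\sqrt{d_m/m}$, which loses a square root when $d_m$ is small. Gilles [10] bounds the analogous volumes for pivoted QR and LU by geometric means of singular values. This also loses a square root under geometric decay.

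Estimates linear in $d_m$ are known for methods that ignore the signal. The reduced basis greedy algorithm has error $O(2^md_m)$ after $m$ steps [11], and a suitably designed subset of $O(m)$ atoms has error $O(d_m)$ [12]. Neither result concerns the atoms that OMP selects.

### 2.3 Concluding example

Let $u_0,\dots,u_n$ be orthonormal, with $n\ge l$. Take the atoms $u_0$ and $\sqrt{1-4^{-j}}\,u_0+2^{-j}u_j$ for $1\le j\le n$. Then $d_m\le2^{-m}$, while the first $l$ atoms give $v_l\ge2^{-(l-1)/2}$. No bound derived from (2), including the entropy bound, can therefore go below $2^{-l/2}/\sqrt l$. Theorem 1 will give $2^{-l+O(\sqrt{l\log l})}$, for this dictionary and for every other one with $d_m\le 2^{-m}$.

## 3 Problem formulation

A *block system* is a finite family of $N\times r$ matrices $M_h$ whose columns, the atoms, have unit norm. Blocks may share atoms. The intrastructure coherence $\mu_{IS}$ is the largest absolute row sum of the matrices $M_h^*M_h-I$. We consider signals

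$$s=\sum_hM_hx_h+\xi,\qquad \|x\|_{(2,1)}=\sum_h\|x_h\|,$$

where $\xi$ is an arbitrary noise vector. Unmarked norms are Euclidean or spectral.

GOMP starts from $r_0=s$. At iteration $k$ it selects a block $h_k$ with

$$\|M_{h_k}^*r_{k-1}\|\ge t\max_h\|M_h^*r_{k-1}\|, \tag{3}$$

where $0<t\le1$. The residual $r_k$ is the component of $s$ orthogonal to all the atoms of $M_{h_1},\dots,M_{h_k}$. The exhaustive search assumed in (1) is the case $t=1$.

In [1], every atom is the root of a block. The *pruned* search examines only the blocks whose root has a correlation within a factor $\delta\ge1$ of the best atom. A block containing the best atom is thus always examined. Since no block scores more than $\sqrt r$ times that atom, (3) holds with $t=r^{-1/2}$ for every $\delta\ge1$.

From now on, $\mathcal B=\{\sum_hM_hx_h:\|x\|_{(2,1)}\le1\}$, and $d_m$ is its Kolmogorov width. We need two more quantities.

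- The *Bernstein width* $b_m$ is the largest radius of an $(m+1)$-dimensional ball centered at $0$ and contained in $\mathcal B$. Any method that encodes $\mathcal B$ continuously by $m$ real parameters has worst-case error at least $b_m$, whatever the decoder [13].
- For a subspace $V$, let $Q$ be the orthogonal projector onto $V^\perp$, and put
$$v_p(V)=\max_{g_1,\dots,g_p\in\mathcal B}\operatorname{vol}(Qg_1,\dots,Qg_p)^{1/p}.$$
By Hadamard's inequality, $v_p(V)\le d_m$ when $V$ is optimal for $d_m$.

## 4 Approximation error of GOMP

### 4.1 Intuition

Estimate (2) pays for all $l$ directions of the selected atoms, including the $m$ directions in which the dictionary is large. Its proof uses the selection rule only to show that the chosen block is well correlated with the residual.

The rule also says that the chosen block does at least as well as *every block chosen later*. When $t=1$, the normalized correlations between residuals and selected blocks therefore form a triangular matrix with unit diagonal and entries at most one in modulus. The $m$ largest singular values of such a matrix are bounded independently of the dictionary. Its determinant is one, so the other singular values cannot all be small. Those are controlled by $d_m/\|r_l\|$.

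### 4.2 Upper bound

**Theorem 1** (Bound on the residual). *Let $m\ge0$, $p\ge1$ and $l=m+p$. For every block system and every subspace $V$ of dimension at most $m$,*

$$\|r_l\|\le\|\xi\|+t^{-l/p}K(m,p)\,\frac{v_p(V)}{\sqrt p}\,\|x\|_{(2,1)},\qquad K(m,p)=\binom lm^{2/p}\big(e(p+1)\big)^{\frac m{2p}}. \tag{4}$$

*In particular, (4) holds with $d_m$ in place of $v_p(V)$. Moreover, for $m\ge1$,*

$$\|r_{2m}\|\le\|\xi\|+5t^{-2}d_m\|x\|_{(2,1)}. \tag{5}$$

The proof is in Appendix A.1.

The earlier bounds correspond to $m=0$, where $K=1$. Gershgorin's theorem gives $d_0\le\sqrt{1+\mu_{IS}}$, so for $t=1$ and $\xi=0$,

$$\|r_l\|\le\sqrt{(1+\mu_{IS})/l}\;\|x\|_{(2,1)}.$$

This implies (1) and remains valid when $\mu_{IS}\ge1$. The same case gives (2), and hence the entropy bound by [6, Lemma 2.1].

The gain comes from $m>0$. Since $\binom lm\le2^l$ and $4\sqrt{2e}<10$,

$$K(m,p)\le10^{l/p}p^{m/(2p)}. \tag{6}$$

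Suppose that $d_m\le Ae^{-cm^\alpha}$ for all $m$, with $0<\alpha\le1$. For large $l$, take $p=\lceil l^{1-\alpha/2}\sqrt{\log l}\,\rceil$. Using $m^\alpha\ge l^\alpha-pl^{\alpha-1}$, we obtain for each fixed $t$

$$\|r_l\|\le\|\xi\|+A\exp\!\Big(-cl^\alpha+O\big(l^{\alpha/2}\sqrt{\log l}\big)\Big)\|x\|_{(2,1)}.$$

Thus GOMP inherits the decay of the widths with the same constant $c$ in the exponent, even when the search is pruned.

### 4.3 Lower bound

In Sections 4.3 and 4.4, we fix the block size $r$ and take $t=1$ and $\xi=0$. Let $\Lambda(m,p)$ be the smallest constant such that

$$\|r_{m+p}\|\le\Lambda(m,p)\,d_m\|x\|_{(2,1)}$$

for all block systems, in any dimension, and all signals.

**Theorem 2** (Worst-case constant). *There is $c=c(r)\in(0,1)$ such that, for all $m\ge0$, $p\ge1$ and $l=m+p$,*

$$\frac{c^{\,l/p}}{\sqrt p}\left(\frac{\sqrt p}{1+\log p}\right)^{m/p}\le\Lambda(m,p)\le\frac{10^{\,l/p}}{\sqrt p}\,\big(\sqrt p\big)^{m/p}.$$

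*For every rational $\beta>0$, there is a sequence with $p\to\infty$ and $m/p\to\beta$ along which the upper bound is attained up to a constant depending only on $\beta$ and $r$. All the examples have $\mu_{IS}=0$.*

The proof is in Appendix B. Apart from an elementary case, the signals in the examples consist of only two blocks, so the obstruction is present even for very sparse signals.

### 4.4 Number of iterations

**Theorem 3** (Iteration counts). *For each inequality below, let $l^*(m)$ be the first iteration from which it holds for all block systems and all signals. As $m\to\infty$:*

1. *for $\|r_l\|\le d_m\|x\|_{(2,1)}$, we have $l^*(m)=(2+o(1))\,m$;*
2. *for $\|r_l\|\le b_m\|x\|_{(2,1)}$, we have $l^*(m)=(1+o(1))\,m\log m/\log\log m$;*
3. *for $\|r_l\|\le2d_m\|x\|_{(2,1)}/\sqrt l$, we have $l^*(m)=\Theta(m\log m)$.*

*Statements 1 and 2 are unchanged if the right-hand side is multiplied by any fixed positive constant.*

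The proof is in Appendix C.

These are three successive stages, measured by the worst-case error on $\mathcal B$. GOMP first catches up with the best linear model of dimension $m$. At the second stage it is as accurate as every continuous nonlinear model with $m$ parameters. At the third, the factor $l^{-1/2}$ of (1) and the factor $d_m$ are obtained together.

### 4.5 Example: Gaussian dictionaries

The next result applies to the Gaussian atoms used in [1], under any rotation and with scales bounded below.

**Proposition 1.** *Let the pixels be any finite subset of $[-1,1]^2$. Suppose that each atom is a normalized sample of $\exp(-(y-y_0)^*A(y-y_0))$, for some $y_0\in[-1,1]^2$ and $0\preceq A\preceq\nu I$. Then GOMP with any margin $\delta\ge1$ satisfies*

$$\|r_l\|\le\|\xi\|+\exp\!\Big(-\frac{\sqrt l\,\log l}{2\sqrt2}+C\sqrt l\Big)\|x\|_{(2,1)},$$

*where $C$ depends only on $\nu$ and $r$.*

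The proof is in Appendix A.2. The bound does not depend on the image resolution, the discretization of the transformations or the number of structures.

## 5 Conclusion and future work

We have bounded the residual of GOMP linearly in the widths of the dictionary, and determined the number of iterations needed to reach these widths. Three questions remain open here. The two sides of Theorem 2 differ by a factor $C^{l/p}(1+\log p)^{m/p}$ for general $m$ and $p$. We have not shown that the dependence on $t$ is optimal. Finally, our lower bounds use general block systems, and dictionaries generated by a transformation group may allow better constants.

## A Proofs of the upper bounds

### A.1 Proof of Theorem 1

Let $\Pi_j(A)$ be the product of the $j$ largest singular values of $A$, with $\Pi_0=1$. We use three standard facts:

- $\Pi_j(AB)\le\Pi_j(A)\Pi_j(B)$.
- $\Pi_j(A)^2\le(\|A\|_F^2/j)^j$.
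- $\Pi_j(A)^2$ is at most the sum of the squared $j\times j$ minors of $A$. By the Cauchy–Binet formula, this is the sum of $\operatorname{vol}^2$ over all sets of $j$ columns.

Put $X=\|x\|_{(2,1)}$ and $\rho=\|r_l\|-\|\xi\|$. We may assume $\rho>0$.

**Step 1: a triangular matrix.** For $1\le k\le l$, let $\gamma_k=\|M_{h_k}^*r_{k-1}\|$. By (3),

$$\|r_{k-1}\|^2=\langle r_{k-1},s\rangle\le X\gamma_k/t+\|\xi\|\,\|r_{k-1}\|.$$

Since $\|r_{k-1}\|\ge\|r_l\|$, it follows that

$$X\gamma_k/t\ge\|r_{k-1}\|^2\,\rho/\|r_l\|>0. \tag{7}$$

Let $G$ and $W$ be the matrices with columns

$$g_k=M_{h_k}M_{h_k}^*r_{k-1}/\gamma_k\in\mathcal B,\qquad w_k=r_{k-1}/\gamma_k,$$

and let $U=W^*G$. Then $U_{kk}=1$. For $j<k$ we have $U_{kj}=0$, because $r_{k-1}$ is orthogonal to the blocks already selected. Finally, (3) gives

$$|U_{kj}|\le\|M_{h_j}^*r_{k-1}\|/\gamma_k\le1/t.$$

The matrix $U-W^*QG$ has rank at most $m$, so the singular values satisfy $\sigma_{m+j}(U)\le\sigma_j(W^*QG)$. Therefore

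$$1=\det U\le\Pi_m(U)\,\Pi_p(W)\,\Pi_p(QG). \tag{8}$$

Splitting a determinant along a good subspace is the idea of [8]. There it is applied to the selected vectors themselves, and here to $U$.

**Step 2: the factor $\Pi_m(U)$.** Consider the submatrix of $U$ with rows $i_1<\dots<i_m$ and columns $j_1<\dots<j_m$. Since $i_\alpha\ge\alpha$ and $j_\beta\le\beta+p$, its entry $(\alpha,\beta)$ vanishes unless $\beta-\alpha\ge-p$.

Multiply that entry by $\theta^{\beta-\alpha}$, where $\theta^2=p/(p+1)$. The determinant is unchanged, and each row now has squared norm at most

$$t^{-2}\sum_{d\ge-p}\theta^{2d}=t^{-2}(1+1/p)^p(p+1)\le t^{-2}e(p+1).$$

We apply Hadamard's inequality and sum over the $\binom lm^2$ submatrices to get

$$\Pi_m(U)\le\binom lm t^{-m}\big(e(p+1)\big)^{m/2}. \tag{9}$$

**Step 3: the factor $\Pi_p(W)$.** We use the rescaled residuals $y_k=r_{k-1}/\|r_{k-1}\|^2$, which also play a role in [7]. For $i\le j$ we have $\langle r_{i-1},r_{j-1}\rangle=\|r_{j-1}\|^2$, and hence $\langle y_i,y_j\rangle=\|y_i\|^2$.

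For $k_1<\dots<k_p$, the vectors $y_{k_1},\,y_{k_2}-y_{k_1},\dots,y_{k_p}-y_{k_{p-1}}$ are therefore orthogonal. Their squared norms add up to $\|y_{k_p}\|^2\le\|r_l\|^{-2}$. The arithmetic–geometric mean inequality gives

$$\operatorname{vol}(y_{k_1},\dots,y_{k_p})\le(\sqrt p\,\|r_l\|)^{-p}.$$

By (7), $w_k$ is $y_k$ times a positive scalar that is at most $X\|r_l\|/(t\rho)$. Thus

$$\Pi_p(W)\le\binom lp^{1/2}\Big(\frac X{t\rho\sqrt p}\Big)^p. \tag{10}$$

**Step 4: conclusion.** We also have $\Pi_p(QG)\le\binom lp^{1/2}v_p(V)^p$. Inserting this, (9) and (10) in (8) and solving for $\rho$ gives (4).

For (5), take $p=m$ and $V$ optimal for $d_m$. The Frobenius bound gives

$$\Pi_m(U)^2\le\big(t^{-2}(2m+1)\big)^m,\qquad \Pi_m(QG)^2\le(2d_m^2)^m.$$

With (8), (10) and $\binom{2m}m\le4^m$, we obtain

$$\rho^2\le\frac{8(2m+1)}m\,t^{-4}d_m^2X^2\le24\,t^{-4}d_m^2X^2.\qquad\square$$

### A.2 Proof of Proposition 1

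We may assume $\nu>0$. Let $F$ be one of the Gaussians. For $y\in[-1,1]^2$ and $\zeta\in\mathbb C$, we have $|F(\zeta y)|\le e^{2\nu|\zeta|^2}$ and $F(y)\ge e^{-8\nu}$.

Let $k\ge16\nu$ be an integer. Cauchy's estimate on $|\zeta|=\sqrt{k/(4\nu)}\ge2$ shows that $F$ differs from its Taylor polynomial of total degree less than $k$ by at most $2(4e\nu/k)^{k/2}$ on the square. These polynomials form a space of dimension $m=k(k+1)/2$. After normalizing the atoms and grouping them in blocks, we get

$$d_m\le2\sqrt r\,e^{8\nu}(4e\nu/k)^{k/2}.$$

For large $l$, take $k=\lfloor\sqrt{2l}-l^{1/4}\rfloor$. Then $p=l-m$ is of order $l^{3/4}$, and

$$\log d_m\le-\frac{\sqrt l\log l}{2\sqrt2}+O(\sqrt l).$$

By (6) with $t=r^{-1/2}$, the logarithm of $t^{-l/p}K(m,p)$ is $O(l^{1/4}\log l)$. Theorem 1 gives the claim for large $l$. The remaining $l$ are covered by increasing $C$, since $\|r_l\|\le\|\xi\|+\sqrt r\,\|x\|_{(2,1)}$. $\square$

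## B Proof of Theorem 2

We build triangular matrices with many small singular values, and then realize them as the correlations of a run of GOMP.

### B.1 Triangular matrices

The construction combines a special case of Horn's theorem [14] with the classical nearly unbiased bases given by quadratic Gauss sums. Milo [15] uses unbiased bases and a geometric rescaling in a related way, to construct perturbed triangular matrices of low rank. The ratio $\log/\log\log$ also appears in that work.

**Lemma 1.** *Let $a,n\ge1$ and $\kappa\ge n$ be integers. There is a real upper triangular matrix of order $2\kappa(a+n)$, with unit diagonal and all other entries of modulus less than one, that has $2\kappa n$ singular values at most*

$$\varepsilon=e^{1+a/n}(n/\kappa)^{a/(2n)}.$$

*Proof.* Put $\lambda=\sqrt{\kappa/n}\ge1$. We first find an upper triangular $T$ with unit diagonal whose singular values are $\lambda$ ($a$ times) and $\lambda^{-a/n}$ ($n$ times).

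If a square matrix $S$ has $|\det S|=1$, then by continuity some unit vector $v$ satisfies $\|Sv\|=1$. In orthonormal bases beginning with $v$ and $Sv$, the matrix becomes $\left(\begin{smallmatrix}1&*\\0&S'\end{smallmatrix}\right)$ with $|\det S'|=1$. Starting from a diagonal $S$ and iterating, we obtain $T$. Its entries satisfy $|T_{ij}|\le\|T\|=\lambda$.

Next, let $\omega=e^{2\pi i/\kappa}$, and let $\mathcal C$ be the unitary circulant matrix with eigenvalues $\omega^{z^2}$, $z\in\mathbb Z_\kappa$. For $d\ge1$, the entries of $\mathcal C^d$ have the form $\kappa^{-1}\sum_z\omega^{dz^2+yz}$, and

$$\Big|\sum_z\omega^{dz^2+yz}\Big|^2=\sum_h\omega^{dh^2+yh}\sum_z\omega^{2dhz}\le\kappa\gcd(2d,\kappa)\le2d\kappa.$$

Viewing $\mathcal C$ as a real map gives an orthogonal matrix $O$ of order $2\kappa$. All entries of $O^d$ have modulus at most $\sqrt{2d/\kappa}$.

Let $\Delta$ be block diagonal with blocks $e^{-j/n}O^j$, $1\le j\le a+n$, and put $U=\Delta^{-1}(T\otimes I_{2\kappa})\Delta$. The $(i,j)$ block of $U$ is $T_{ij}e^{-(j-i)/n}O^{j-i}$. So $U$ is upper triangular with unit diagonal. For $d=j-i\ge1$, the entries of this block have modulus at most

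$$\lambda e^{-d/n}\sqrt{2d/\kappa}=\sqrt{(2d/n)e^{-2d/n}}\le e^{-1/2}.$$

Finally, $\|\Delta\|\,\|\Delta^{-1}\|\le e^{1+a/n}$, which gives the bound on the singular values. $\square$

### B.2 From matrices to block systems

**Lemma 2.** *Let $U$ be upper triangular of order $l=m+p$, with unit diagonal and all other entries of modulus less than one. Suppose that $p+r+1$ of its singular values are at most $\varepsilon$. Then there are a block system with $\mu_{IS}=0$, a signal made of two blocks, a subspace $V$ of dimension at most $m$ and a number $\eta>0$ such that:*

- *$\|x\|_{(2,1)}\le4$ and $\|r_l\|\ge\eta/(4\sqrt l)$;*
- *$Q\mathcal B$ is the symmetric convex hull of $l$ vectors of norm at most $2\eta\varepsilon$.*

*In particular, $\Lambda(m,p)\ge1/(32\varepsilon\sqrt l)$.*

*Proof.* Let $u_1,\dots,u_{l+1},z_1,\dots,z_r$ be orthonormal. With the convention $U_{l+1,j}=0$, define for $1\le k,j\le l$

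$$f_k=\frac{u_k+\dots+u_l+\sqrt l\,u_{l+1}}{4l},\qquad g_j=\sum_{i=1}^l(U_{ij}-U_{i+1,j})u_i,\qquad g_0=f_1.$$

For $j\ge1$ we have $g_j\in u_j+\operatorname{span}(u_1,\dots,u_{j-1})$, so $\|g_j\|\ge1\ge\|g_0\|$. Also,

$$\langle f_k,g_j\rangle=\frac{U_{kj}}{4l}\quad(j\ge1),\qquad\langle f_k,g_0\rangle=\|f_k\|^2\le\frac1{8l}. \tag{11}$$

Choose $\eta>0$ so that $\tau_j=\eta^2\|g_j\|^2<1$ for $0\le j\le l$, and let $\phi_j=\eta g_j+\sqrt{1-\tau_j}\,z_1$. The blocks are

$$Z=[z_1|z_2|\dots|z_r],\qquad M_j=[\phi_j|z_2|\dots|z_r]\quad(0\le j\le l).$$

Each has orthonormal columns. The signal is

$$s=\eta f_1+3z_1=\phi_0+(3-\sqrt{1-\tau_0})z_1,$$

so $\|x\|_{(2,1)}\le4$.

At the first iteration, $Z$ has score $3$, while $M_j$ has score at most $\tau_j+3(1-\tau_j/2)<3$. So $Z$ is selected and $r_1=\eta f_1$.

Suppose that after $k\le l$ iterations the selected atoms span the same space as $z_1,\dots,z_r,u_1,\dots,u_{k-1}$. Then $r_k=\eta f_k$. By (11), $M_k$ is the unique best block, and selecting it adds $u_k$ to the span. By induction, $\|r_l\|=\eta\|f_l\|\ge\eta/(4\sqrt l)$.

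Now write $U=U'+U''$, with $\operatorname{rank}U'\le m-r-1$ and $\|U''\|\le\varepsilon$. We have $[g_1|\dots|g_l]=SU$ for a difference operator $S$ with $\|S\|\le2$. Let $V$ be spanned by $z_1,\dots,z_r$, $g_0$ and the range of $SU'$. Then $\dim V\le m$, the projector $Q$ annihilates $\phi_0$ and all $z_i$, and $\|Q\phi_j\|\le2\eta\varepsilon$ for $1\le j\le l$. In particular $d_m\le2\eta\varepsilon$. $\square$

### B.3 Choice of the parameters

The upper bound in Theorem 2 follows from (4) and (6).

For the lower bound, first take $2l$ mutually orthogonal blocks with orthonormal columns, and let $s$ be the average of their first columns. Then $\|x\|_{(2,1)}=1$, $d_m\le1$ and $\|r_l\|=1/(2\sqrt l)$. Hence, in all cases,

$$\Lambda(m,p)\ge\frac1{2\sqrt l}. \tag{12}$$

Put $\psi=\sqrt p/(1+\log p)$. Since $\sqrt l\le e^{l/p}\sqrt p$, it suffices to prove $\Lambda\ge c^{l/p}\psi^{m/p}/\sqrt l$. For $p$ below any fixed $p_0(r)$, this follows from (12). For $p\ge p_0$, set

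$$n=\lceil\log p\rceil,\qquad\kappa=\Big\lceil\frac{p+r+1}{2n}\Big\rceil,\qquad a=\Big\lfloor\frac l{2\kappa}\Big\rfloor-n.$$

We take $p_0$ large enough that $\kappa\ge n$, $\psi\ge1$ and $(r+1+2n)\log p\le p$. From $p+r+1\le2\kappa n\le p+r+1+2n$ we get

$$\frac mp-\frac1n-\frac lp\cdot\frac{r+1+2n}p\le\frac an\le\frac mp. \tag{13}$$

As $\log\psi\le\frac12\log p$, this implies $\psi^{a/n}\ge e^{-l/p}\psi^{m/p}$.

If $a\le0$, then $\psi^{m/p}\le e^{l/p}$, and (12) again suffices. If $a\ge1$, take the matrix of Lemma 1, whose order is at most $l$, and extend it to order $l$ by an identity block. Since $\kappa/n\ge\psi^2/2$,

$$\varepsilon^{-1}\ge(e\sqrt2)^{-l/p}\psi^{a/n}\ge(e^2\sqrt2)^{-l/p}\psi^{m/p}. \tag{14}$$

Lemma 2 now gives the lower bound.

For a fixed rational $\beta=a/n$, take instead $l=2\kappa(a+n)$ and $p=2\kappa n-r-1$, and let $\kappa\to\infty$. Then $m/p=\beta+O(1/p)$. Lemmas 1 and 2 give $\Lambda(m,p)\ge c(\beta,r)\,p^{(\beta-1)/2}$, which is the order of the upper bound. $\square$

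## C Proof of Theorem 3

The residual norms are nonincreasing. For statements 1 and 2, it is therefore enough to show that the worst-case ratio tends to $0$ just above the stated threshold, and to $\infty$ just below it.

### C.1 Statements 1 and 3

Fix $\theta\in(-1,1)$ and let $p=\lfloor(1+\theta)m\rfloor$. Theorem 2 gives

$$\Lambda(m,p)=m^{-\theta/(2+2\theta)+o(1)}.$$

This tends to $0$ for $\theta>0$ and to $\infty$ for $\theta<0$, which proves statement 1.

For $p\ge m\log m$, the inequality $\binom lm\le(el/m)^m$ gives $\sqrt{l/p}\,K(m,p)\le e^{1/2}+o(1)<2$, uniformly in $p$. For $p=\lfloor\theta m\log m\rfloor$ with $\theta>0$, Theorem 2 gives $\sqrt l\,\Lambda(m,p)\ge c^2e^{1/(2\theta)+o(1)}$. This exceeds $2$ when $\theta$ is small, which proves statement 3.

### C.2 Statement 2

We use two known results.

The first is Pukhov's inequality [16] for symmetric convex sets,

$$d_m\le\sqrt{e(m+1)}\;b_m. \tag{15}$$

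We recall a proof. If $\mathcal B$ spans at most $m$ dimensions, then $d_m=0$. Otherwise, take a centered $(m+1)$-dimensional ellipsoid of largest volume in $\mathcal B$. Let $y_1,\dots,y_{m+1}$ be its semi-axes in order of decreasing length, so that $\|y_{m+1}\|\le b_m$. For $g\in\mathcal B$, convexity and the Cauchy–Schwarz inequality show that the map

$$u\mapsto\sqrt{\tfrac m{m+1}}\sum_{i\le m}u_iy_i+\tfrac{1}{\sqrt{m+1}}\,u_{m+1}\,g$$

sends the unit ball into $\mathcal B$. Comparing volumes gives

$$\operatorname{dist}\big(g,\operatorname{span}(y_1,\dots,y_m)\big)\le(1+1/m)^{m/2}\sqrt{m+1}\,\|y_{m+1}\|,$$

which implies (15).

The second is the volume estimate of Carl and Pajor [17] and Gluskin [18]. It states that the symmetric convex hull of $l\ge k$ points of the unit ball of $\mathbb R^k$ has volume at most that of a ball of radius $C\sqrt{\log(1+l/k)/k}$, where $C$ is an absolute constant.

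Write $q=\log m/\log\log m$ and fix $\theta\in(0,1)$.

**Sufficiency.** Take $p=\lceil(1+\theta)mq\rceil$ and $l=m+p$. By Theorem 2 and (15), $\|r_l\|$ is at most $b_m\|x\|_{(2,1)}$ times

$$10^{l/p}p^{m/(2p)}\sqrt{e(m+1)/p}=(\log m)^{\frac1{2(1+\theta)}-\frac12+o(1)},$$

and this tends to $0$.

**Necessity.** Take $m'=\lfloor(1-\theta)m\rfloor$, $p=\lfloor(1-\theta)^2mq\rfloor$ and $l=m'+p$. Apply the construction of Appendix B.3 to the pair $(m',p)$. Since $(m'/p)\log p\to\infty$, (13) shows that $a\ge1$ for large $m$. So Lemma 2 applies, and (14) gives

$$\varepsilon^{-1}\ge(\log m)^{\frac1{2(1-\theta)}+o(1)}.$$

A centered $(m+1)$-dimensional ball of radius $b_m$ in $\mathcal B$ meets $V^\perp$ in a ball of dimension at least $k=m+1-m'\ge\theta m$. This smaller ball lies in $Q\mathcal B$. Project $Q\mathcal B$ onto a $k$-dimensional subspace of the span of this ball and apply the volume estimate. We get

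$$b_m\le2C\eta\varepsilon\sqrt{\log(1+l/k)/k}.$$

Hence $\|r_l\|$ is positive and at least $b_m\|x\|_{(2,1)}$ times

$$\frac1{32C\varepsilon}\sqrt{\frac k{l\log(1+l/k)}}\ge(\log m)^{\frac1{2(1-\theta)}-\frac12+o(1)},$$

and this tends to $\infty$. Since $\theta$ is arbitrary, statement 2 follows. $\square$
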